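# On the Message Size Gap Between Port-Numbered and Multiset Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much bandwidth incoming port numbers are worth in anonymous networks. Hella et al. (PODC 2012) showed that nodes receiving only a multiset of messages can simulate port numbers with no extra rounds, by resending the whole history of each edge in every round. They left open whether such large messages are necessary. We approach the question through the distinction between *time-and-graph* and *time-then-graph* representations of temporal graphs, due to Gao and Ribeiro. For deterministic $T$-round algorithms with $B$-bit messages on graphs of maximum degree $\Delta$, we show that: (a) simulation requires messages of $\Omega(B+\min\{TB,\sqrt{\Delta B}\})$ bits, even on trees and even with a constant-factor slowdown; and (b) messages of $O(B+\sqrt{\Delta B}\log\Delta)$ bits always suffice, with no extra rounds. Thus resending the history is optimal up to a constant factor when $T^2B\le\Delta$, and the overhead is determined within a factor $O(\log\Delta)$ for all parameters.

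## 1. Introduction

The port-numbering model (Angluin, 1980) is the standard model of deterministic computation in anonymous networks. Its nodes have no identifiers, but they can tell which of their edges delivered each message. Many systems lack this ability. A wireless receiver, or a node of a message passing graph neural network, typically sees only the multiset of messages sent to it (Hella et al., 2015; Sato et al., 2019).

Hella et al. (2015) classified these weaker models. Building on Åstrand and Suomela (2010), they proved that incoming port numbers can be removed without changing either the solvable problems or their round complexity. However, their simulation turns the $B$-bit messages of a $T$-round algorithm into $TB$-bit messages. Their further reduction from multisets to sets costs about $2\Delta$ rounds and also uses long messages. Lempiäinen (2016) showed that these rounds are necessary. Whether the overhead in message size is necessary has, as far as we know, remained open.

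A parallel distinction appears in temporal graph learning. Gao and Ribeiro (2022) compare *time-and-graph* models, which aggregate over neighbors in every snapshot, with *time-then-graph* models, which encode the sequence on each edge before aggregating. They separate the two with temporal graphs whose snapshots look alike but whose edge sequences differ.

In this paper, we apply that idea to the temporal graph formed by the messages of a distributed algorithm. Multiset reception is time-and-graph, and port-numbered reception is time-then-graph. The new difficulty is that the algorithm writes the edge attributes itself, and can react when it sees that two sequences are about to be confused. We use a fixed-point argument to show that it cannot prevent such confusion with $o(\Delta)$ bits per edge, unless its messages are long.

**Contributions.** Our results are as follows:

1. We give an explicit problem that takes $T$ rounds of $B$-bit broadcasts with incoming ports. Without them it requires $\Omega(\min\{T^2B,\Delta\})$ bits per edge, whatever the number of rounds.
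2. We give a simulation with no extra rounds whose message size does not depend on $T$. It matches the lower bound within a factor $O(\log\Delta)$.
3. We show that the reduction to sets can be done in $O(\Delta)$ extra rounds with only $O(\Delta^2\log\Delta)$ extra bits per message.

## 2. Multiset and Vector Reception

**Background.** A network is a finite simple graph of maximum degree at most $\Delta\ge2$. Each node knows $\Delta$, its degree and a local input. It numbers its outgoing edges and, independently, its incoming edges. All nodes run the same deterministic algorithm in synchronous rounds, and local computation is unrestricted. An algorithm solves a problem if its outputs are valid under every port numbering. Message lengths are positive integers, and logarithms are binary.

**Definition 2.1 (Weak models; Hella et al., 2015).** In the models VV, MV and SV, a node may send a different message through each outgoing port. In each round it receives, respectively, the vector, the multiset or the set of incoming messages. The models VB and MB restrict VV and MV to nodes that send the same message through all ports.

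The *history* of a directed edge is the sequence of messages it has carried. An algorithm *simulates* a VV algorithm $\mathcal A$ if its outputs always equal those of $\mathcal A$ under the same outgoing ports and some choice of incoming ports.

**Multiset reception is time-and-graph.** The state of an MV node is a function of its input and a sequence of multisets, one per round. Suppose that two neighbors send the histories $00$ and $11$. The node reaches the same state if they send $01$ and $10$.

**Vector reception is time-then-graph.** A VV node sees the history of every incoming edge. The multiset of these histories is all that a simulation needs.

**Lemma 2.2 (Histories and Ports; Åstrand and Suomela, 2010; Hella et al., 2015).** *Nodes can simulate $\mathcal A$ round by round if, after each round, every node learns the multiset of its incoming $\mathcal A$-histories.*

Indeed, a node can sort these histories lexicographically and treat the $i$-th one as port $i$. Truncating a sorted list leaves it sorted, so the final order explains all earlier rounds.

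The following problem forces a node to connect new messages with old ones many times.

**Definition 2.3 (Walk parity).** In $\mathrm{Walk}(L,H)$, node $v$ has input $(x_v,y^0_v)\in\mathbb F_2^L\times\mathbb F_2$. Every node $u$ must output $y^H_u$, where
$$
y^{h+1}_u=\sum_{v\sim u}\langle x_u,x_v\rangle\,y^h_v \quad\text{over }\mathbb F_2. \tag{1}
$$

A VB algorithm with $B$-bit messages solves this in $\lceil L/B\rceil+H$ rounds. Each node broadcasts $x_v$ once, and then broadcasts $y^0_v,\dots,y^{H-1}_v$.

## 3. Message Size of Port Simulations

In this section, we state the results and outline their proofs. We begin with the lower bound, which holds even when the multiset algorithm may use outgoing ports.

**Theorem 3.1 (Necessity of Histories).** *There is an absolute constant $c>0$ such that, for all $L,H\ge1$ and $\Delta\ge2$, every MV algorithm that solves $\mathrm{Walk}(L,H)$ on trees of maximum degree at most $\Delta$ in $R$ rounds with $b$-bit messages satisfies*
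$$
Rb\ \ge\ c\,\min\{HL,\Delta\}.
$$

For $T\ge2$, take $H=\lfloor T/2\rfloor$ and $L=B\lceil T/2\rceil$. The problem then takes $T$ rounds in VB, while $Rb=\Omega(\min\{T^2B,\Delta\})$. So when $T^2B\le\Delta$, keeping the running time costs messages of $\Omega(TB)$ bits, and keeping the bandwidth costs $\Omega(T^2)$ rounds.

In Appendix A.1, we prove this by constructing a distribution of edge histories that reproduces itself at a node whose neighbors include many confusable pairs. A short outgoing history carries little information about a typical pair, so the node cannot warn that pair. We then exchange the pair's messages during one time window. This preserves every received multiset, but changes the next value in (1) with constant probability.

**Theorem 3.2 (Bounded Edge Encodings).** *Every VV algorithm with $B$-bit messages can be simulated in MV, in the same number of rounds, with messages of $O(B+\sqrt{\Delta B}\log\Delta)$ bits. For a VB algorithm, the simulation is in MB.*

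In Appendix A.2, we keep a recurrent encoding of each edge history, as a time-then-graph model does. The encoding only has to be injective among edges with the same receiver, and the receivers help to compress it periodically.

Let $\beta(\Delta,T,B)$ be the least $b$ with the following property: for every $T'\le T$, each problem solvable in VV in $T'$ rounds with $B$-bit messages is solvable in MV in $T'$ rounds with $b$-bit messages.

**Corollary 3.3 (Message Size Gap).**
$$
\Omega\big(B+\min\{TB,\sqrt{\Delta B}\}\big)\ \le\ \beta(\Delta,T,B)\ \le\ O\big(B+\min\{TB,\sqrt{\Delta B}\log\Delta\}\big).
$$
*In particular, $\beta=\Theta(TB)$ when $T^2B\le\Delta$. The same bounds hold for VB versus MB, and also if the multiset algorithm may use $O(T')$ rounds.*

Appendix A.3 derives the corollary. It also shows that, when $T^2B\le\Delta$, the separation holds on graphs without local inputs.

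Finally, we consider set reception. Hella et al. recover multiplicities by exchanging nested descriptions of neighborhoods of radius $\Theta(\Delta)$. These can be replaced by messages of polynomial size, as we prove in Appendix A.4.

**Theorem 3.4 (Set Reception).** *Every $T$-round VV algorithm with $B$-bit messages can be simulated in SV by at most $6\Delta$ rounds with $O(\Delta^2\log\Delta)$-bit messages, followed by $T$ rounds with $(B+O(\log\Delta))$-bit messages.*

## 4. Related Work

**Weak models.** The closest works are Åstrand and Suomela (2010) and Hella et al. (2015). Their $TB$-bit simulation is the best earlier bound we know of that preserves the number of rounds. Lempiäinen (2016) proves a lower bound on rounds for set reception. Rybicki et al. (2026) study weak models with short messages on random graphs, where short unique identifiers can be generated with high probability. Our bounds concern worst-case networks.

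**Time-then-graph.** From Gao and Ribeiro (2022) we take the idea of holding snapshots indistinguishable while changing the edge sequences, and the idea of a recurrent encoder on each edge. Their results concern expressivity and place no limit on communication.

**Color reduction.** Our compression step is a distance-2 color reduction in the style of Linial (1992). The binary search on conflict counts is due to Barenboim and Goldenberg (2023), whose nodes can reply privately to each neighbor. We adapt it to senders that cannot tell which replies are meant for them, and spread its cost over the simulated rounds. The counting argument in Theorem 3.4 is that of Hella et al.; we add the compression.

**Stitching and lower-bound techniques.** Reassembling fragments received as unordered lists is also studied in unsourced multiple access, with random messages and a small error probability (Amalladinne et al., 2020). Our lower bound draws on several known ideas. Assadi et al. (2022) use the fact that a short summary rules out few possible inputs. Entropy inequalities on regular trees limit the dependence between neighbors (Backhausz and Szegedy, 2018). Marks (2016) glues half-trees along edges to defeat local rules. We balance the time windows with the map of Nash (1951).

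## 5. Conclusion and Future Work

We answered the message size question of Hella et al. by treating executions as temporal graphs. Resending whole histories is optimal up to a constant factor for algorithms of at most $\sqrt{\Delta/B}$ rounds. For longer algorithms, the required message size grows by at most a further factor $O(\log\Delta)$. We do not know whether this factor can be removed, and we have not tried to optimize the very small constant in Theorem 3.1.

## References

- Amalladinne, V. K., Chamberland, J.-F., and Narayanan, K. R. A coded compressed sensing scheme for unsourced multiple access. *IEEE Transactions on Information Theory*, 2020.
- Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.
- Assadi, S., Chen, A., and Khanna, S. Deterministic graph coloring in the streaming model. *STOC*, 2022.
- Åstrand, M. and Suomela, J. Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks. *SPAA*, 2010.
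- Backhausz, Á. and Szegedy, B. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 2018.
- Barenboim, L. and Goldenberg, U. Speedup of distributed algorithms for power graphs in the CONGEST model. arXiv:2305.04358, 2023.
- Gao, J. and Ribeiro, B. On the equivalence between temporal and static equivariant graph representations. *ICML*, 2022. arXiv:2103.07016.
- Hella, L., Järvisalo, M., Kuusisto, A., Laurinharju, J., Lempiäinen, T., Luosto, K., Suomela, J., and Virtema, J. Weak models of distributed computing, with connections to modal logic. *Distributed Computing*, 2015. Conference version in *PODC*, 2012. arXiv:1205.2051.
- Lempiäinen, T. Ability to count messages is worth $\Theta(\Delta)$ rounds in distributed computing. *LICS*, 2016. arXiv:1505.02322.
- Linial, N. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.
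- Marks, A. S. A determinacy approach to Borel combinatorics. *Journal of the AMS*, 2016.
- Nash, J. Non-cooperative games. *Annals of Mathematics*, 1951.
- Rybicki, J., Verbitsky, O., and Zhukovskii, M. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.
- Sato, R., Yamada, M., and Kashima, H. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*, 2019.

## A. Proofs

### A.1. Necessity of Histories

*Proof of Theorem 3.1.*

**Roadmap:** We define an adversary that tries to make the neighbors of one node follow planned histories. We choose the distribution of the plans by Brouwer's theorem, and show that most plans are carried out. We then exchange messages in successive time windows, until we obtain two trees that the algorithm confuses.

Fix a correct algorithm, and extend its transition function arbitrarily to all multisets of $b$-bit strings. Consider a path in which every $x_v$ is the first unit vector. There, $y^H$ at one end depends on the input at distance $H$, so $R\ge H$.

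Let $w=\lceil R/H\rceil$, and pad the algorithm with idle rounds so that it has $Hw$ rounds. Set
$$
N=Hw+1\le 2R,\qquad s=N(b+2)\le 6Rb,
$$
$$
\gamma=10^{-7},\qquad M=\lfloor\gamma\Delta/200\rfloor,\qquad m=200M\le\gamma\Delta .
$$
We will derive a contradiction from
$$
L\ge 2wb+207\qquad\text{and}\qquad s\le\gamma^2M. \tag{2}
$$
If the first inequality fails, then $HL<211Rb$. If the second fails, then $Rb>\gamma^3\Delta/1400$. So the contradiction proves the theorem with $c=\gamma^3/1400$.

**First, we describe which histories a subtree can produce.**

The *record* of a directed edge leaving $v$ is a sequence $\sigma=(\sigma_0,\dots,\sigma_N)$, where:

- $\sigma_0=x_v$;
- for $1\le t\le Hw$, the symbol $\sigma_t$ is the message of round $t$, with the bit $y^h_v$ appended if $t=(h+1)w$;
- $\sigma_N=y^H_v$.

The values $x_v$ and $y^h_v$ are annotations for the analysis, and the receiver does not see them. We write $y^h(\sigma)$ for the annotated bit.

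For $t\ge1$, symbol $t$ on outgoing port $j$ of a node is a fixed function of $j$, the node's input, and the multiset of its incoming records truncated after index $t-1$. We call this function the *local rule*.

Let $\Sigma$ be the finite set of all sequences of this format, together with those obtained by replacing every symbol from some index $t\ge1$ onward by $\bot$. A record without $\bot$ is *complete*.

A *branch* is an infinite rooted tree in which every node has $\Delta-1$ children and the root has one extra dangling edge. It comes with inputs and outgoing port numbers. If a record $\tau$ is fed into the dangling edge, the local rule determines the record sent back. Its symbols up to index $t$ depend only on $\tau_{<t}$.

Write $\sigma\lhd_t\tau$ if $\sigma_{\le t}$ and $\tau_{<t}$ contain no $\bot$ and some branch answers $\tau_{<t}$ with $\sigma_{\le t}$. This relation has three properties.

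- **(B1)** The relation $\lhd_0$ always holds, and $\lhd_t$ implies $\lhd_{t-1}$.
- **(B2)** If $\sigma\lhd_{t-1}\tau$ and $\tau_{t-1}\ne\bot$, then some choice of $\sigma_t$ gives $\sigma\lhd_t\tau$.
- **(B3)** Let $t<N$. Suppose that $\tau^1_{\le t+1},\dots,\tau^\Delta_{\le t+1}$ are the outgoing records computed from an input and incoming records $\rho^1_{\le t},\dots,\rho^\Delta_{\le t}$. Suppose also that a bijection $i\mapsto j(i)$ satisfies $\rho^i\lhd_t\tau^{j(i)}$ for all $i$. Then these records occur at a node of some $\Delta$-regular tree, and $\tau^{j(i)}\lhd_{t+1}\rho^i$ for all $i$.

Properties (B1) and (B2) are immediate. For (B3), attach a witnessing branch to each port $j(i)$. By induction on the index, the resulting tree produces the stated records. Deleting branch $i$ leaves a branch that witnesses the last assertion.

**Next, we define the adversary at one node.**

A center $u$ has $\Delta$ outgoing ports and $\Delta$ neighbors. The first $m$ neighbors are *tests*, and the others are *fillers*. Neighbor $i$ has a *plan* $\sigma^i\in\Sigma$. The adversary builds the actual incoming records $\rho^i$, while postponing the decision of which port leads to which neighbor. The local rule gives the outgoing records $\tau^j$ regardless of this decision.

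In step $0$, set $\rho^i_0=\sigma^i_0$ and $\tau^j_0=x_u$. All neighbors and ports are *free*. In step $t$, say that $i$ *fits* $j$ if $\sigma^i\lhd_t\tau^j$, and *previously fit* $j$ if $\sigma^i\lhd_{t-1}\tau^j$.

Step $t$, for $t=1,\dots,N-1$, repeatedly applies the first applicable rule below. All choices use the least index. A neighbor and a port that are *tied* to each other are no longer free.

- **Abort rule.** If fewer than $0.9\Delta$ ports are free, abort the run.
- **Test rule.** If a free test fits at most $m$ free ports, tie it to a free port that it previously fit.
- **Filler rule.** If a free filler has more than $\Delta/4$ free ports that it does not fit, tie it to a free port that it previously fit.
- **Port rule.** If a free port has more than $\Delta/4$ free fillers that do not fit it, tie it to a free filler that previously fit it.

When no rule applies, each free neighbor sets $\rho^i_t=\sigma^i_t$. This symbol is not $\bot$, because the neighbor fits some port. Each neighbor $i$ tied to a port $j$ takes the least symbol that makes $\rho^i\lhd_t\tau^j$, using (B2). This completes the step.

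The required partners always exist. No rule applied at the end of the previous step, including step $0$, in which everything fits. Whenever a tie is made, there are at least $0.9\Delta$ free ports and at least $0.9\Delta-m$ free fillers. This supplies a partner for the filler rule and the port rule.

For the test rule, consider a maximal sequence of consecutive applications within a step. It begins either at the start of the step or just after one tie made by the filler or port rule. In both cases, every free test has at least $m$ free ports that it previously fit. The sequence contains at most $m$ ties, so these ports cannot run out.

**Lemma A.1 (Switching).** *If step $t$ is completed, the actual records admit a bijection as in (B3). Moreover, if a free test $i$ fits a free port $j$ at the end of that step, then $\tau^j\lhd_{t+1}\sigma^i$.*

*Proof.* Keep all ties. Each free test fits more than $m$ free ports, so we can match the tests greedily, starting with the pair $(i,j)$ if one is given. There remain equally many fillers and ports, at least $\Delta/2$ of each. In the bipartite graph of fitting pairs, each of them misses at most $\Delta/4$ vertices of the other side. Hall's theorem completes the matching, and (B3) applies. ∎

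Define the *stopped record* $\hat\tau^j\in\Sigma$ by $\hat\tau^j_0=x_u$ and, for $t\ge1$,
$$
\hat\tau^j_t=\begin{cases}\tau^j_t&\text{if step $t-1$ was completed with $j$ free,}\\ \bot&\text{otherwise.}\end{cases}
$$
We use two subsets of $\Sigma^2$:
$$
\begin{aligned}
C&=\{(\sigma,\tau):\ \exists t\ge1,\ \ \sigma_t\ne\bot,\ \tau_t\ne\bot,\ \neg(\sigma\lhd_t\tau)\},\\
W&=\{(\sigma,\tau):\ \exists t\ge1,\ \ \sigma_t\ne\bot,\ \tau_t\ne\bot,\ \sigma\lhd_{t-1}\tau,\ \neg(\tau\lhd_t\sigma)\}.
\end{aligned}
$$
Taking the first index at which either direction of $\lhd$ fails shows that
$$
(\sigma,\tau)\in C\ \Longrightarrow\ (\sigma,\tau)\in W\ \text{ or }\ (\tau,\sigma)\in W. \tag{3}
$$

**Lemma A.2 (Few Exceptional Ports).** *In every run, each test $i$ has at most $m$ ports $j$ with $(\sigma^i,\hat\tau^j)\in W$.*

*Proof.* Let $j$ be such a port, with witness $t$. Step $t-1$ was completed with $j$ free and with $i$ fitting $j$. By Lemma A.1, test $i$ must have been tied by then. At the moment it was tied, $j$ was free, and $i$ fit $j$ by (B1). The test rule allows at most $m$ such ports. ∎

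**We now choose the plans.**

Let $P$ be a distribution on $\Sigma$, and write $\mu_t=P(\sigma_t=\bot)$, with $\mu_{N+1}=1$.

*Fillers* use the longer half $P^*$ of $P$. Precisely, the records whose last non-$\bot$ index is $t$ have total mass $\mu_{t+1}-\mu_t$. We rescale them proportionally to total mass $(2\mu_{t+1}-1)^+-(2\mu_t-1)^+$. Then $P^*$ is a distribution, $P^*\le2P$, and $P^*$ depends continuously on $P$. Moreover,
$$
\mu_t\le1/2\ \Longrightarrow\ P^*(\sigma_t=\bot)=0. \tag{4}
$$

*Tests* come in pairs. Fix $0\le h<H$. Let $a(\sigma)$ be the word of messages of $\sigma$ in rounds $hw+1,\dots,(h+1)w$, with annotations removed and any $\bot$ kept. It takes at most $2^{wb+1}$ values.

1. Draw $\sigma$ from $P$. Draw a conditionally independent copy $\bar\sigma$ given the prefix $\sigma_{\le hw}$.
2. Draw a conditionally independent copy $(\sigma',\bar\sigma')$ of $(\sigma,\bar\sigma)$ given $(a(\sigma),a(\bar\sigma))$.

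We call $(\sigma,\bar\sigma')$ a *pair of type $h$*, and $(\bar\sigma,\sigma')$ its *mirror*. All four records have law $P$. Exchanging barred and unbarred records preserves their joint law, so the pair and its mirror have the same law.

Passing to the mirror keeps each member's prefix up to index $hw$ and exchanges the two members' next $w$ messages. Hence it preserves the multiset of messages in every round up to $(h+1)w$.

A *block of type $h$* consists of $100$ independent pairs of type $h$. Its law $\Gamma_h(P)$ is continuous in $P$. Indeed, a conditionally independent copy has joint probabilities of the form $Q(z)Q(z')/Q(S)$ with $z,z'\in S$, and these extend continuously by zero when $Q(S)=0$.

Given $P$ and a distribution $\lambda$ on types, define a random run by the following independent choices:

- the input $(x_u,y^0_u)$ is uniform;
- each filler's plan is drawn from $P^*$;
- the tests form $M$ blocks, each drawing a type $h$ from $\lambda$ and then its plans from $\Gamma_h(P)$;
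- a port $J$ is drawn uniformly.

Write $\hat\tau=\hat\tau^J$, and let $\Phi(P,\lambda)$ be its law. The *$(k,h)$-run* is the same experiment with the type of block $k$ set to $h$. Let $\delta_{k,h}$ be the total variation distance between $\Gamma_h(P)\times\Phi(P,\lambda)$ and the joint law of the plans of block $k$ and $\hat\tau$ in the $(k,h)$-run.

**Lemma A.3 (Fixed Point).** *There are $P$ and $\lambda$ such that:*

1. *$\Phi(P,\lambda)=P$;*
2. *for every type $h$, some block $k$ has $\delta_{k,h}\le\gamma$;*
3. *the law of $(\sigma^i,\hat\tau)$ has distance at most $\gamma$ from $P\times P$ on average over tests $i$, and at most $\gamma$ from $P^*\times P$ on average over fillers $i$.*

*Proof.* First let $P$ and $\lambda$ be arbitrary. The symbol $\hat\tau_0$ is independent of all plans and types. Each of the other $N$ symbols takes at most $2^{b+2}$ values. Thus $\hat\tau$ has mutual information at most $s$ with all plans and types together.

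For independent $Y_1,\dots,Y_n$, we have $\sum_k I(\hat\tau;Y_k)\le I(\hat\tau;Y_1,\dots,Y_n)$. By Pinsker's inequality, a joint law is within distance $\sqrt I$ of the product of its marginals. Apply these facts to the blocks together with their types. With $\delta_h=\frac1M\sum_k\delta_{k,h}$, concavity of the square root and (2) give
$$
\bar\delta:=\sum_h\lambda_h\delta_h\le\sqrt{s/M}\le\gamma .
$$
The same argument gives average distance at most $\sqrt{s/(\Delta-m)}\le\gamma$ for the fillers. Hence item 3 follows from item 1 by taking marginals.

Put $e_h=(\delta_h-\bar\delta)^+$. The map
$$
(P,\lambda)\longmapsto\Big(\Phi(P,\lambda),\ \Big(\frac{\lambda_h+e_h}{1+\sum_g e_g}\Big)_h\Big)
$$
is continuous on a product of two finite-dimensional simplices, because the adversary's rules do not depend on $P$ or $\lambda$. Brouwer's theorem gives a fixed point, which satisfies item 1.

At this point $e_h=\lambda_h\sum_g e_g$ for every $h$. Some $h$ with $\lambda_h>0$ has $\delta_h\le\bar\delta$, so $\sum_g e_g=0$. Thus $\delta_h\le\gamma$ for all $h$, which gives item 2. ∎

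Fix such $P$ and $\lambda$. By item 1, the symbol $\sigma_0$ is uniform under $P$.

**Next, we show that most plans are carried out.**

**Lemma A.4 (Few Conflicts).** *We have $(P\times P)(C)\le4\gamma$ and $\mu_N\le370\gamma$.*

*Proof.* By Lemma A.2, each test has $\Pr[(\sigma^i,\hat\tau)\in W]\le m/\Delta\le\gamma$. Lemma A.3 then gives $(P\times P)(W)\le2\gamma$. Since $P\times P$ is symmetric, (3) gives the first claim.

Let $Z$ count the filler–port pairs $(i,j)$ with $(\sigma^i,\hat\tau^j)\in C$. Since $P^*\le2P$, Lemma A.3 gives $\mathbb E Z\le(8\gamma+\gamma)\Delta^2$.

We prove $\mu_t\le370\gamma$ by induction, starting from $\mu_1=0$. Suppose that it holds for some $t<N$. By (4), no filler has $\bot$ up to index $t$. Therefore each application of the filler rule or port rule in steps $1,\dots,t$ exhibits more than $\Delta/4$ free pairs counted by $Z$. No pair is exhibited twice, since one of its members becomes tied.

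The number of ties in these steps is thus at most $m+4Z/\Delta$, which has expectation at most $37\gamma\Delta$. An abort requires more than $\Delta/10$ ties. So the number of ports with $\hat\tau^j_{t+1}=\bot$ is always at most ten times the number of ties. As $\hat\tau$ has law $P$, we get $\mu_{t+1}\le370\gamma$. ∎

Call a $(k,h)$-run *safe* if it does not abort and no member of block $k$ is ever tied.

**Lemma A.5 (Safe Blocks).** *If $\delta_{k,h}\le\gamma$, the $(k,h)$-run is safe and has a complete $\hat\tau$ with probability at least $0.99$.*

*Proof.* The record $\hat\tau$ is incomplete with probability at most $371\gamma$, and this event includes every abort.

Fix a member $i$ of the block. Its plan is incomplete with probability at most $370\gamma$. If its plan is complete and it is tied, then at least $0.9\Delta-m\ge\Delta/2$ ports $j$ satisfy $(\sigma^i,\hat\tau^j)\in C$. Since $\Pr[(\sigma^i,\hat\tau)\in C]\le5\gamma$, this happens with probability at most $10\gamma$.

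The total failure probability is at most $371\gamma+200\cdot380\gamma<0.01$. ∎

**Finally, we exchange messages in each window.**

For $0\le h<H$, define
$$
U_h=\sum_\pi\ \min_{e\in\{0,1\}}P\big(\sigma_{\le hw}=\pi,\ \sigma\text{ complete},\ y^h(\sigma)=e\big).
$$
This measures how far the prefix up to index $hw$ is from determining $y^h$. We show by induction that $U_h\ge1/8$. The input of $u$ is uniform, so $U_0\ge1/2-370\gamma$.

Assume that $U_h\ge1/8$, and choose $k$ with $\delta_{k,h}\le\gamma$. Couple two $(k,h)$-runs that share all random choices, except that the second replaces every pair of block $k$ by its mirror.

*The two runs agree through the window.* Suppose that both are safe. We claim that, up to index $(h+1)w$, they have the same outgoing records, the same ties, and the same actual records outside the block. We argue by induction on the index and on the rule applications within a step.

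- An outgoing message depends only on the port, the input of $u$ and the multisets received in earlier rounds. Mirroring preserves these multisets.
- An outgoing annotation up to index $(h+1)w$ depends only on the input of $u$ and incoming symbols up to index $hw$. Mirroring preserves these symbols.
- The abort, filler and port rules do not inspect the plans of tests.
- If the test rule applies in one run, safety means that it selects a test outside the block. That test qualifies in the other run too. By symmetry and the least-index convention, both runs select the same test and port.

The new symbols of neighbors outside the block are then also equal. This proves the claim.

*The next value differs with constant probability.* By the claim and (1), the two values of $y^{h+1}_u$ in safe runs differ by $\langle x_u,\xi\rangle$, where
$$
\xi=\sum_{i\in\text{block }k}d_i\,\sigma^i_0 .
$$
Here $d_i=1$ if the two plans of neighbor $i$ are complete and have different bits $y^h$, and $d_i=0$ otherwise. The vector $\xi$ is defined whether or not the runs are safe, and it is independent of $x_u$.

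Let $p_e(\pi)$ be the probability under $P$, given the prefix $\pi$, that a record is complete and has $y^h=e$. The first member of each pair has $d_i=1$ with probability
$$
\mathbb E[2p_0p_1]\ \ge\ 2\big(\mathbb E\min\{p_0,p_1\}\big)^2=2U_h^2\ \ge\ 1/32 .
$$
The pairs are independent, so all $d_i$ vanish with probability at most $(31/32)^{100}<0.042$.

Now consider the initial symbols $x,x'$ of one pair. They are uniform, and conditionally independent given a variable $A$ with at most $2^{2wb+2}$ values. For every $z\in\mathbb F_2^L$,
$$
\Pr[x+x'=z]=\sum_{\alpha,\,v}\Pr[A=\alpha,\ x=v]\ \Pr[x'=v+z\mid A=\alpha]\ \le\ 2^{2wb+2-L}.
$$
By independence of the pairs, any nonempty subset of the $200$ initial symbols sums to zero with probability at most $2^{2wb+2-L}$. A union bound and (2) show that these symbols are linearly dependent with probability at most $1/32$.

Hence $\Pr[\xi\ne0]\ge0.92$, and so $\Pr[\langle x_u,\xi\rangle=1]\ge0.46$. By Lemma A.5, the following event $\mathcal E_h$ has probability at least $0.44$: both runs are safe, and their stopped records $\hat\tau$ are complete, agree up to index $(h+1)w$, and differ in $y^{h+1}$.

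*The induction step.* Suppose that $h+1<H$. The two stopped records have a common law $Q$, which is within distance $\gamma$ of $P$. For a given prefix, each of the two orders of the differing bits has probability at most the smaller of the corresponding two $Q$-masses. Thus
$$
0.44\ \le\ 2\sum_\pi\min_e Q\big(\tau_{\le(h+1)w}=\pi,\ \tau\text{ complete},\ y^{h+1}(\tau)=e\big)\ \le\ 2(U_{h+1}+\gamma).
$$
Therefore $U_{h+1}\ge1/8$.

*The contradiction.* Take an outcome in $\mathcal E_{H-1}$. By Lemma A.1 and (B3), both runs are realized up to index $Hw$ on $\Delta$-regular trees. Their centers have the same input and receive the same multiset in every round, but have different values $y^H_u$.

Cutting both trees at depth $N+1$ changes neither the centers' executions nor these values. The algorithm therefore errs on one of two finite trees, concluding the proof. ∎

### A.2. Bounded Edge Encodings

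We first give the compression step.

**Lemma A.6 (Renaming).** *Suppose that each directed edge has a $\Lambda$-bit key known to its sender. Let $2^r\ge\Delta^2\Lambda$ and $1\le g\le\Delta$. In MV, the senders can compute names such that edges with the same receiver and the same name have the same key, at either of the following costs:*

1. *$r(1+\lceil\Delta/g\rceil)$ rounds, messages of $\Lambda+O(gr)$ bits, and names of $O(r)$ bits;*
2. *two rounds, messages of $\Lambda+O(r)$ bits, and names of $O(\Delta r)$ bits.*

*If the edges leaving each node share a key, both procedures are in MB and give these edges a common name.*

*Proof.* Regard keys as integers. Index the first $2^r$ primes as $p_z$, for $z\in\{0,1\}^r$. Each has $O(r)$ bits, and two distinct keys are congruent modulo fewer than $\Lambda$ of them.

After receiving its incoming keys, node $u$ can therefore choose a prime $q_u$ from this list that separates all distinct ones. For each incoming key $X$, it also computes
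$$
Z_u(X)=\{z:\ X\equiv X'\ (\mathrm{mod}\ p_z)\text{ for some incoming key }X'\ne X\}.
$$
This set has fewer than $\Delta\Lambda$ elements.

For item 2, every node $u$ broadcasts $q_u$. The name of an edge with key $X$ is the sorted list of pairs $(q,X\bmod q)$ over all primes $q$ that its sender receives. This list includes the prime of the true receiver.

For item 1, each edge $e$ builds a string $z(e)$, one bit per iteration, starting from the empty string. Each of the $r$ iterations has three parts.

1. The sender transmits the key $X(e)$ and the current $z(e)$.
2. For each distinct pair $(X,z)$ received, node $u$ forms the entry $(q_u,\ X\bmod q_u,\ z,\ n_0,\ n_1)$. Here $n_a$ counts the elements of $Z_u(X)$ that begin with $za$. It broadcasts its entries, $g$ per round.
3. A received entry $(q,\eta,z,n_0,n_1)$ *matches* $e$ if $X(e)\equiv\eta\pmod q$ and $z=z(e)$. The sender adds up $n_0$ and $n_1$ separately over all matching entries, with multiplicity. It appends to $z(e)$ the bit with the smaller total, choosing $0$ on a tie.

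Entries from neighbors other than the receiver of $e$ may match. However, each neighbor supplies at most one matching entry per iteration, and always for the same one of its incoming keys. If it supplies one in some iteration, then it did so in the previous iteration, because the strings only grow by appending bits.

The sum of $n_0+n_1$ over matching entries is initially below $\Delta^2\Lambda$. In each later iteration it is at most the total chosen in the previous iteration, so it at least halves. The total chosen in the last iteration is therefore below $\Delta^2\Lambda/2^r\le1$, and hence zero.

The true receiver $u$ always supplies a matching entry, so the final string satisfies $z(e)\notin Z_u(X(e))$. The name $(z(e),\ X(e)\bmod p_{z(e)})$ has the required property.

In both procedures, two edges with the same sender and key behave identically. This proves the last assertion. ∎

*Proof of Theorem 3.2.*

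**First, we define the encoding.** Divide the rounds into epochs of $E$ rounds, where $E$ is the duration of one renaming. Set $X_{-1}(e)=X_0(e)=0$. During epoch $k+1$, apply Lemma A.6 to the keys $X_k$ to obtain names $\nu_k$. At the end of that epoch, set
$$
X_{k+1}(e)=\big(\nu_k(e),\ \text{the simulated messages on $e$ in epoch $k+1$}\big).
$$
In each round of epoch $k+1$, edge $e$ carries $X_{k-1}(e)$, $X_k(e)$, its simulated messages in this epoch up to and including the current round, and the current renaming message.

**Next, we show that receivers can decode it.** We claim that, among the edges entering one node, $X_k(e)$ determines the history through epoch $k$, and that the receiver knows this map after the first round of epoch $k+1$.

This is trivial for $k=0$. For $k\ge1$, equal keys $X_k$ have equal names $\nu_{k-1}$, hence equal keys $X_{k-1}$ and equal earlier histories. They also contain the same messages of epoch $k$. The receiver sees $X_{k-1}(e)$ and $X_k(e)$ in one message, so it can compute the new map from the old one.

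Each node thus learns the multiset of incoming histories after every round, and Lemma 2.2 applies. For a broadcast algorithm, the edges leaving a node have equal keys by induction, so the simulation is in MB.

**Finally, we choose the parameters.** Let $K$ be a sufficiently large absolute constant.

If $B\le\Delta$, use item 1 of Lemma A.6 with $g=\lceil\sqrt{\Delta B}\rceil$ and $r=\lceil K\log\Delta\rceil$. Then $E=O(r\sqrt{\Delta/B})$, and keys need $\Lambda=EB+O(r)=O(r\sqrt{\Delta B})$ bits. This satisfies $2^r\ge\Delta^2\Lambda$. Messages have $O(\Lambda+gr)=O(\sqrt{\Delta B}\log\Delta)$ bits.

If $B>\Delta$, use item 2 with $E=2$, $\Lambda=\lceil K(B+\Delta\log\Delta)\rceil$ and $r=\lceil\log(\Delta^2\Lambda)\rceil$. A name has $O(\Delta\log\Delta+\Delta\log(\Lambda/\Delta))$ bits. This is at most $\Lambda-2B$, so the next key fits. Messages have $O(B+\Delta\log\Delta)$ bits, which is within the claimed bound. ∎

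### A.3. Message Size Gap

*Proof of Corollary 3.3.* The upper bound is the better of Theorem 3.2 and resending the histories.

For the lower bound, exchanging $B$-bit inputs across a single edge in $O(1)$ rounds requires $b=\Omega(B)$. Let $T'=\min\{T,\lfloor\sqrt{\Delta/B}\rfloor\}$. If $T'\le1$, then $\min\{TB,\sqrt{\Delta B}\}\le2B$, and we are done.

Otherwise, take $H=\lfloor T'/2\rfloor$ and $L=B\lceil T'/2\rceil$. Then $\mathrm{Walk}(L,H)$ takes $T'$ rounds in VB, and $T'^2B/5\le HL\le\Delta$. With $R=O(T')$, Theorem 3.1 gives
$$
b=\Omega(T'B)=\Omega(\min\{TB,\sqrt{\Delta B}\}).
$$
The problem lies in VB and the lower bound holds against MV, so both pairs of models are covered. ∎

**Networks without inputs.** Suppose that $L\le\Delta$, which holds for our choice of $L$ when $T^2B\le\Delta$. Consider a tree with at least two nodes. For each $k\le L+1$ such that the $k$-th input bit of $v$ is $1$, and also for $k=L+2$, attach to $v$ a new neighbor with $k$ leaves. Then delete the inputs. The new tree has maximum degree at most $2\Delta+2$.

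The original nodes are exactly the non-leaves that have no leaf neighbor. A VB algorithm identifies all roles in $O(1)$ rounds and collects the numbers $k$ in $O(1+L/B)$ rounds. It can then compute the original outputs.

Conversely, an original node can simulate its attachments locally. So any MV algorithm for the new trees gives one for $\mathrm{Walk}(L,H)$ with the same $R$ and $b$, and Theorem 3.1 applies.

### A.4. Set Reception

*Proof of Theorem 3.4.*

**First, we compute short colors.** Start with a constant color $\chi_0$. Stage $t=0,1,\dots$ has three rounds.

1. Each node $v$ sends $(\chi_t(v),j)$ through each port $j$. It encodes its color and the set received as an integer $X(v)$.
2. Each node broadcasts $X(v)$.
3. Each node broadcasts the set of integers it received.

Node $v$ takes the least prime $p$ that separates $X(v)$ from all different integers in the sets received in the third round. It sets $\chi_{t+1}(v)=(p,\ X(v)\bmod p)$.

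If colors have $\ell$ bits, then $X(v)$ has $\Lambda=O(\Delta(\ell+\log\Delta))$ bits and $p$ has $O(\log(\Delta\Lambda))$ bits. So a fixed $\ell=O(\log\Delta)$ suffices in all stages, and messages have $O(\Delta^2\log\Delta)$ bits.

By construction, two nodes with a common neighbor and equal colors $\chi_{t+1}$ have equal colors $\chi_t$. They also received the same set of pairs in stage $t$.

**Next, we show that the colors separate incoming edges.** Let $t^*=2\Delta-2$. Suppose that distinct neighbors $v,v'$ of $u$ have the same color $\chi_{t^*}$ and reach $u$ through the same outgoing port number. Then they sent the same pair to $u$ in every stage.

Let $\alpha_t$ count the neighbors of $u$ with color $\chi_t(v)$, and let $\alpha'_t$ count the neighbors of $v$ with color $\chi_t(u)$. Fix $2\le t\le t^*$.

In stage $t-1$, the $\alpha_t$ nodes received from $u$ distinct pairs with color $\chi_{t-1}(u)$. Each of them received the same set as $v$. Hence $\alpha'_{t-1}\ge\alpha_t$.

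In the same way, $u$ received at least $\alpha'_{t-1}$ distinct pairs with color $\chi_{t-2}(v)$ in stage $t-2$. Since $v$ and $v'$ sent the same pair,
$$
\alpha_{t-2}\ \ge\ \alpha'_{t-1}+1\ \ge\ \alpha_t+1 .
$$
Starting from $\alpha_{t^*}\ge2$, we obtain $\alpha_0\ge\Delta+1$, a contradiction.

After $3t^*\le6\Delta$ rounds, the tags $(\chi_{t^*}(v),j)$ are therefore distinct on the edges entering any node. Attach these tags to all simulated messages. Sorting by tag then gives each node a fixed incoming port numbering, concluding the proof. ∎
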